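# The Exact Worth of Unlabeled Data in Distribution-Free Ordinal Regression AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods for semi-supervised ordinal regression (S²OR) optimize AUC without any cluster assumption. It has remained unclear whether unlabeled data can improve the learning rate once all assumptions on the input distribution are dropped. We show that they can, and for four or more classes we determine the largest possible improvement. First, if a semi-supervised learner reaches excess AUC risk $\varepsilon$ with $m$ labels under every input distribution, then a supervised learner reaches $O(\varepsilon)$ with $O(m/\varepsilon+1/\varepsilon^2)$ labels. Second, this bound is tight. For every $a\in(0,1)$ and every $k\ge4$, we construct a $k$-class model whose minimax risk with $n$ labeled and $u$ unlabeled instances is $\Theta(n^{-a}+(n+u)^{-a/(1+a)})$. Third, for $a\le1/2$ there is no polynomial gain with two classes, or in any model whose label distributions form a stochastically ordered family.

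## 1 Introduction

Ordinal labels, such as credit grades and disease stages, are expensive to obtain, while unlabeled instances are cheap. Most semi-supervised methods use the latter through a cluster or manifold assumption, which ties the labels to the input distribution and may be false.

Sakai, Niu and Sugiyama (2018) and Xie and Li (2018) observed that AUC can be estimated from labeled and unlabeled data without such an assumption. Shi et al. (2020) carried this idea to ordinal regression (OR). They average the AUC risks of $k-1$ binary subproblems, give a scalable optimizer, and report improvements over a supervised baseline. These works leave the underlying statistical question open: *if the input distribution is arbitrary, can unlabeled data give a better rate than every supervised learner, and by how much?*

Classification theory suggests a negative answer. In the realizable and agnostic settings, the worst-case lower bounds already hold for a learner that knows the input distribution. The rate improvements of Göpfert et al. (2019) restrict which input distributions may accompany which labelings. Those authors ask, for binary classification, whether such a link is necessary.

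We study the question for the AUC risk of Shi et al. We fix an arbitrary model for the conditional distribution of the label, and allow **every** input distribution together with **every** member of the model. Thus the input distribution never rules out a labeling. Unlabeled data can nevertheless save a factor of order $1/\varepsilon$ in labels, and apart from an additive term this is the most they can save. Table 1 compares this with earlier results.

**Table 1:** Label savings from unlabeled data at accuracy $\varepsilon$. ($d$ denotes the VC dimension.)

| Reference | Problem | Input distributions | Saving |
|---|---|---|---|
| Sakai et al. (2018); Xie and Li (2018); Shi et al. (2020) | AUC | Arbitrary | No rate separation |
| Darnstädt et al. (2013); Golovnev et al. (2019) | Realizable classification | Compared one at a time | At most $O(d\log(1/\varepsilon))$, sometimes $\Omega(d)$ |
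| Göpfert et al. (2019) | Noisy classification | Tied to the labels | Polynomial or larger |
| This paper | OR AUC, $k\ge4$ | Arbitrary | Up to $\Theta(1/\varepsilon)$, tight |

**Contributions.**

1. We convert any semi-supervised learner into a supervised one. A rate $n^{-a}$ with $a\le1$ becomes $n^{-a/(1+a)}$, whatever the model (Theorem 1).
2. We prove that the conversion is optimal up to constants for every $a\in(0,1)$ and $k\ge4$, and find the full trade-off between labeled and unlabeled data in the extremal models (Theorem 2). Its additive term is necessary already for $k=3$ (Theorem 3).
3. We prove that in binary and stochastically ordered models, a semi-supervised rate $n^{-a}$ with $a\le1/2$ is attainable without unlabeled data, up to logarithms (Theorem 4).

## 2 Related Works

### 2.1 Semi-Supervised AUC Optimization

The works above, and Shi et al. (2019), study unbiased risk estimators, their variance and their optimization. They do not give minimax lower bounds for supervised learners. Uematsu and Lee (2015) describe optimal ranking functions for ordinal labels. Nowak-Vila, Elgui and Robin (2023) show that the maximizer of the concordance index can depend on the input distribution. Theorem 3 uses a similar dependence. Theorem 2 does not, since its optimal ranking is the same for all input distributions.

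### 2.2 The Value of Unlabeled Data

Ben-David, Lu and Pál (2008) compared supervised learners with learners that know the input distribution. Darnstädt, Simon and Szörényi (2013) and Golovnev, Pál and Szörényi (2019) found gaps for particular distributions. Dughmi and Pour (2026) obtain a quadratic gap for a related distribution-by-distribution benchmark. We instead take the worst case over all input distributions for both learners.

Our proofs borrow several ideas. Running a learner on many labelings and validating the outputs appears in Hopkins et al. (2022). We enumerate only the labels of *repeated* instances, which gives the sharp exponent. Sorting by number of wins is due to Balcan et al. (2008). Our construction uses polynomial secret sharing (Shamir 1979) and the counting argument behind the Johnson bound. Its testing step is analogous to signal detection in linear regression, where knowing the covariance gives a square-root saving (Verzelen and Gassiat 2018; Kong and Valiant 2018). Theorem 4 uses a dimension of Alon et al. (1997), compression of partial concepts (Alon et al. 2021), and the calibration method of Foster (1999) and Okoroafor, Kleinberg and Kim (2025).

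## 3 Preliminaries

### 3.1 Ordinal Regression AUC Risk

Let $\mathcal X$ be the instance space, taken countable to avoid questions of measurability. Labels lie in $[k]=\{1,\dots,k\}$. A distribution consists of a marginal $\mu$ on $\mathcal X$ and conditional probabilities $\eta_y(x)=P(Y=y\mid X=x)$. Let $X,X'$ be independent draws from $\mu$, and put

$$G_j(x)=\sum_{y>j}\eta_y(x),\qquad \pi_j=\mathbb E\,G_j(X),\qquad w_j=\frac1{\pi_j(1-\pi_j)}.$$

With $l(v,v')=\frac12(1-\operatorname{sgn}(v-v'))$, the AUC risk of a ranking function $f$, averaged over the $k-1$ subproblems, is

$$R(f)=\frac1{k-1}\sum_{j=1}^{k-1}w_j\,\mathbb E\big[G_j(X)(1-G_j(X'))\,l(f(X),f(X'))\big].$$

Define $W(y)=\frac1{k-1}\sum_{j<y}w_j$ and

$$s(x)=\mathbb E[W(Y)\mid X=x]=\frac1{k-1}\sum_jw_jG_j(x).$$

Exchanging $X$ and $X'$ gives $R(f)=\frac12-\frac14\mathbb E[(s(X)-s(X'))\operatorname{sgn}(f(X)-f(X'))]$. Hence $s$ is optimal, and the excess risk is

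$$\mathcal E(f)=R(f)-R(s)=\mathbb E\big[(s(X)-s(X'))_+\,l(f(X),f(X'))\big].\tag{1}$$

In particular,

$$\mathcal E(f)\le2\,\mathbb E|f(X)-s(X)|.\tag{2}$$

A *comparator* is a map $q:\mathcal X^2\to[0,1]$ with $q(x,x')+q(x',x)=1$. We read $q(x,x')$ as the probability of placing $x$ below $x'$, and define $\mathcal E(q)$ by putting $q(X,X')$ in place of $l$ in (1). Then

$$\mathcal E(q)=\tfrac12\mathbb E\big[(W(Y)-W(Y'))\,q(X,X')\big]+\tfrac12\mathbb E(s(X)-s(X'))_+.\tag{3}$$

### 3.2 Distribution-Free Minimax Risk

A *model* $\mathcal H$ is any set of conditional distributions $\eta$. Its minimax risk is

$$M(n,u)=\inf_A\ \sup_{\mu}\ \sup_{\eta\in\mathcal H}\ \mathbb E\,\mathcal E(f_A).$$

Here $A$ ranges over all randomized learners that receive $n$ labeled and $u$ unlabeled independent instances, and $\mu$ ranges over all distributions on $\mathcal X$. We write $M(n,\infty)$ when the learner is told $\mu$. Clearly $M(n,u)\ge M(n,\infty)$ and $M(n,u)\ge M(n+u,0)$.

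## 4 Trading Labels for Unlabeled Data

### 4.1 Removing the Unlabeled Data

Let $A$ be a learner that is told the marginal and uses $m$ labels. We run $A$ on the empirical distribution of our own sample. A draw from that distribution may repeat an instance, and then $A$ expects a fresh label that we do not have. There are only about $m^2/n$ repeats, so we try all their labelings. Selecting among the outputs costs about $\sqrt{(m^2/n)/n}=m/n$.

**Algorithm 1: Supervised simulation of $A$**

1. Split the sample into a pool, a validation set and a pivot set, each of size $n'=\lfloor n/3\rfloor$.
2. Draw $m$ pool indices uniformly with replacement. Let $T$ be the number of draws whose index has appeared earlier.
3. For each $z\in[k]^T$, form a sample $S^z$ from these draws. First occurrences keep their labels, and repeats take theirs from $z$.
4. Let $\mu_{x,x'}$ be the empirical distribution of the pool instances together with $x$ and $x'$. Define $q_z(x,x')=\mathbb E\,l(f(x),f(x'))$, where $f=A(S^z,\mu_{x,x'})$ and the expectation is over the coins of $A$.
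5. Estimate each $\pi_j$ from the pool, clipping to $[c_0,1-c_0]$ with $c_0$ from Assumption 1 below, and form $\hat W$. Let $\hat q$ be the $q_z$ that minimizes the mean of $(\hat W(Y)-\hat W(Y'))q_z(X,X')$ over $\lfloor n'/2\rfloor$ disjoint validation pairs.
6. Output $\hat f(x)=\frac1{n'}\sum_{x'\text{ pivot}}\hat q(x',x)$.

### 4.2 The Coded Model

Fix $k\ge4$ and $a\in(0,1)$, and let $p=1/a$. For each level $\ell\ge1$, put

$$\gamma_\ell=2^{-\ell},\qquad N_\ell=\gamma_\ell^{-2},\qquad D_\ell=\lceil\gamma_\ell^{1-p}\rceil,$$

and let $\mathbb F_\ell$ be the field with $4N_\ell^2$ elements. The instance space consists of one point $x_0$ and, for each $\ell$, of $D_\ell$ disjoint copies of $\mathbb F_\ell^2$, called *blocks*.

Let $\kappa=1/(4k)$, let $e_y$ be the unit vectors of $\mathbb R^k$, and let $b=e_1-e_2-e_{k-1}+e_k$. Members of the model have the form

$$\eta(x)=\tfrac1k\mathbf 1+\kappa\,\nu(x)\,b+\kappa\,t(x)\,(e_3-e_2).\tag{4}$$

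Thus $t$ shifts the label upward and $\nu$ controls its dispersion. At $x_0$, both are zero. Each block of level $\ell$ is in one of the following states, chosen freely for each block.

- **Plain:** $t=-\gamma_\ell$ and $\nu=0$ on the block.
- **Coded:** $t=\gamma_\ell$ on the block. For the graph $\Gamma$ of some polynomial of degree less than $N_\ell$, we have $\nu=1$ on $\Gamma$ and $\nu=-1$ on the rest of the block.

All label probabilities are at least $1/(2k)$. Moreover $G_1+G_{k-1}=1$ everywhere, so $w_1=w_{k-1}$ for every marginal. The only other nonconstant $G_j$ is $G_2=1-2/k+\kappa t$. Therefore

$$s=\text{const}+\lambda t,\qquad\lambda=\frac{\kappa w_2}{k-1},\tag{5}$$

and $\lambda$ lies between two positive constants depending only on $k$.

### 4.3 Learning the Coded Model

By (5), it suffices to decide which blocks are coded. Reading the sign of $t$ directly takes about $N=N_\ell$ labels. Detecting $\nu$ is cheaper. If the marginal has heavy atoms, instances repeat after about $\sqrt N$ draws. If it does not, unlabeled data leave only a few graphs that can carry substantial mass.

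Let $V=(\mathbf 1\{Y\in\{1,k\}\}-2/k)/(2\kappa)$. Then $|V|\le2k$ and $\mathbb E[V\mid X]=\nu(X)$. The constants $K$ and $C_1$ below depend only on $k$.

**Algorithm 2: Test of one block**

*Input:* $r_0=\lceil C_1\sqrt N\rceil$ labeled and $u_0=1000N$ unlabeled instances from the block.

1. Compute the mean of $-V_i$ over $K$ labeled instances.
2. Split the labeled instances into $K$ groups of nearly equal size. If every group contains two identical instances, take the first such pair in each group and compute the mean of the $K$ products $VV'$.
3. List all graphs $\Gamma'$ of polynomials of degree less than $N$ that contain at least $u_0/16$ distinct unlabeled instances. For each, compute the mean of $V_i(2\cdot\mathbf 1\{X_i\in\Gamma'\}-1)$ over $K$ labeled instances.
4. Answer "coded" if some computed mean exceeds $1/4$, and "plain" otherwise.

## 5 Convergence Analysis

The symbols $c,C$ denote positive constants that do not depend on sample sizes. Detailed proofs are in the Appendix.

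**Assumption 1 (Bound of label probabilities).** There is $c_0>0$ such that $\eta_y(x)\ge c_0$ for all $\eta\in\mathcal H$, $x$ and $y$.

We assume this throughout. It keeps the weights $w_j$ bounded under every marginal.

### 5.1 The Largest Possible Gain

**Lemma 1 (Error due to simulation).** If $A$ has worst-case expected excess risk at most $\varepsilon$, then $\mathbb E\,\mathcal E(\hat q)\le\varepsilon+C(m/n+n^{-1/2})$.

**Lemma 2 (Error due to sorting).** Let $q$ be a comparator and let $d(x)=\mathbb E\,q(X',x)$. Every ranking function $f$ satisfies

$$\mathcal E(f)\le16\,\mathcal E(q)+8\|s\|_\infty\,\mathbb E|f(X)-d(X)|.$$

**Theorem 1 (Limit on the gain).** There is $C=C(k,c_0)$ such that every model satisfies, for all $m\ge0$ and $n\ge1$,

$$M(n,0)\le16\,M(m,\infty)+C\Big(\frac mn+\frac1{\sqrt n}\Big).$$

In particular, if $M(n,\infty)=O(n^{-a})$ with $0<a\le1$, then $M(n,0)=O(n^{-a/(1+a)})$.

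### 5.2 The Gain Is Attained

**Lemma 3 (Error of the block test).** For suitable $K$ and $C_1$, Algorithm 2 errs with probability at most $1/4$, for every state and every marginal on the block.

**Theorem 2 (Tightness).** For every $k\ge4$ and $a\in(0,1)$, the coded model satisfies

$$M(n,u)=\Theta\big(n^{-a}+(n+u)^{-a/(1+a)}\big)$$

uniformly in $n\ge1$ and $0\le u\le\infty$. The constants depend only on $k$ and $a$.

**Remark 1.** In this model, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-p})$ labels with unlabeled data and $\Theta(\varepsilon^{-p-1})$ without. For example, at $a=1/2$, a sample of $n^{3/2}$ unlabeled instances improves the minimax rate from $n^{-1/3}$ to $n^{-1/2}$.

The last term of Theorem 1 is also necessary.

**Theorem 3 (Gain from the class priors).** For every $k\ge3$, there is a model with one member and four instances such that $M(n,u)=\Theta((n+u)^{-1/2})$ for finite $u$, and $M(n,\infty)=0$.

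### 5.3 Models Without a Gain

**Assumption 2 (Ordered model).** The set $\{\eta(x):\eta\in\mathcal H,\ x\in\mathcal X\}$ is totally ordered by stochastic dominance.

This holds automatically when $k=2$. It also holds for threshold models $G_j(x)=\sigma(h(x)-\theta_j)$ with a fixed increasing link $\sigma$, fixed thresholds $\theta_j$, and any class of latent functions $h$.

Let $g_\eta=\frac1{k-1}\sum_jG_j$. Let $\dim(\delta)$ be the supremum of the sizes of finite sets $S\subseteq\mathcal X$ with the following property. For some $\tau$, every $B\subseteq S$ admits an $\eta\in\mathcal H$ with $g_\eta\ge\tau+\delta$ on $B$ and $g_\eta\le\tau$ on $S\setminus B$.

**Lemma 4.** Under Assumption 2, if $M(n,\infty)=O(n^{-1/p})$ with $p\ge2$, then $\dim(\delta)=O(\delta^{2-p}\log^4(2/\delta))$ for $0<\delta\le1$.

**Lemma 5.** Under Assumption 2, for $n\ge4$ and $1/\delta\in\{1,\dots,n\}$,

$$M(n,0)\le C\Big(\delta+\log n\,\sqrt{(\dim(\delta)+1)/n}\Big).$$

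Taking $p=1/a$ and $\delta=1/\lceil n^a\rceil$ in these lemmas gives our last result.

**Theorem 4 (No polynomial gain in ordered models).** Under Assumption 2, if $M(n,\infty)=O(n^{-a})$ with $0<a\le1/2$, then $M(n,0)=O(n^{-a}\log^3n)$.

**Remark 2.** Theorems 2 and 4 separate ordinal from binary AUC optimization. A binary label distribution has one parameter, and that parameter determines the ranking. An ordinal label distribution can also vary in dispersion, which can carry information without affecting the ranking.

## 6 Conclusion

Unlabeled data can improve the minimax rate of OR AUC optimization with no assumption on the input distribution. For $k\ge4$, the largest improvement is from $n^{-a/(1+a)}$ to $n^{-a}$. The extremal models are purpose-built, and Algorithm 1 is not computationally efficient. We have not determined the largest gain for $k=3$, or for ordered models at rates faster than $n^{-1/2}$.

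## Appendix A: Detailed Proof of the Limit on the Gain

Since $\mathcal E\le1$, we may assume $n\ge6$ and $\varepsilon\le1$.

### Proof of Lemma 1

**A good candidate exists.** For the analysis only, let $Z\in[k]^T$ consist of fresh independent labels drawn from $\eta$ at the repeated instances. Given the pool instances $X_1,\dots,X_{n'}$ and the drawn indices, all labels in $S^Z$ are independent and have the correct conditional distributions.

Let $X_{n'+1},X_{n'+2}$ be fresh draws from $\mu$, and let $\hat\mu$ be the empirical distribution of all $n'+2$ instances. With $f=A(S^Z,\hat\mu)$,

$$\mathbb E\,\mathcal E(q_Z)=\mathbb E\big[(s(X_{n'+1})-s(X_{n'+2}))_+\,l(f(X_{n'+1}),f(X_{n'+2}))\big].$$

Now draw the indices from $[n'+2]$ instead of $[n']$. This changes their distribution by at most $2m/n'$ in total variation, and hence changes the expectation by at most $Cm/n$.

After the change, and given the instances, $A$ receives an independent sample from $(\hat\mu,\eta)$. The distribution of $f$ therefore depends on the instances only through $\hat\mu$. By exchangeability, we may average over all ordered pairs of distinct indices. The diagonal terms are zero, so the expectation equals

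$$\frac{n'+2}{n'+1}\,\mathbb E\iint(s(x)-s(x'))_+\,l(f(x),f(x'))\,d\hat\mu(x)\,d\hat\mu(x').$$

Let $\hat s$ be the optimal score for $(\hat\mu,\eta)$. The weights $w_j$ are Lipschitz in $\pi_j\in[c_0,1-c_0]$, so $\mathbb E\|\hat s-s\|_\infty\le Cn^{-1/2}$. With $\hat s$ in place of $s$, the double integral is the excess risk of $f$ under $(\hat\mu,\eta)$. Its expectation is at most $\varepsilon$, because $A$ works for every marginal. Thus

$$\mathbb E\min_z\mathcal E(q_z)\le\mathbb E\,\mathcal E(q_Z)\le\varepsilon+C(m/n+n^{-1/2}).$$

**Validation finds a good candidate.** The $k^T$ candidates are independent of the validation set. By (3) and Hoeffding's maximal inequality,

$$\mathbb E\big[\mathcal E(\hat q)-\min_z\mathcal E(q_z)\big]\le C\,\mathbb E\sqrt{\frac{1+T\log k}{n}}+C\,\mathbb E\|\hat W-W\|_\infty.$$

The last term is $O(n^{-1/2})$. Since $T$ is at most the number of pairs of equal indices, $\mathbb ET\le m^2/(2n')$. Jensen's inequality bounds the first term by $C(m/n+n^{-1/2})$. ∎

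### Proof of Lemma 2

Fix a set $U\subseteq\mathcal X$. Put $\theta=\mu(U^c)$ and $\iota=\mathbb E[\mathbf 1\{X\in U,X'\notin U\}q(X,X')]$. Let $q^*$ agree with $q$ within $U$ and within $U^c$, and place all of $U$ above $U^c$. Define $d^*(x)=\mathbb E\,q^*(X',x)$. Then $\mathbb E|d-d^*|=2\iota$, so

$$e:=\mathbb E|f-d^*|\le2\iota+\mathbb E|f-d|.$$

We have $d^*\ge\theta$ on $U$ and $d^*\le\theta$ on $U^c$. Counting only the comparisons inside a subset gives, for $B\subseteq U$ and $B'\subseteq U^c$,

$$\mathbb E[\mathbf 1_B(d^*-\theta)]\ge\tfrac12\mu(B)^2,\qquad\mathbb E[\mathbf 1_{B'}(\theta-d^*)]\ge\tfrac12\mu(B')^2.\tag{6}$$

Take $B=\{x\in U:f(x)\le\theta\}$. Then $\mu(B)\le\sqrt{2e}$ and $\mathbb E[\mathbf 1_B(\theta-f)]\le e$.

For $v\le\theta$, let $h(v)=\mu\{x'\notin U:f(x')\ge v\}$. By (6), $h(v)^2/2\le h(v)(\theta-v)+e$. Hence $h(v)\le2(\theta-v)+\sqrt{2e}$.

Consider the pairs $x\in U$, $x'\notin U$ with $f(x)\le f(x')$. Those with $f(x)\le\theta$ have mass $\mathbb E[\mathbf 1_B\,h(f)]\le4e$. All the others have $f(x')\ge\theta$, and by the symmetric argument their mass is also at most $4e$. The total mass is therefore at most $16\iota+8\,\mathbb E|f-d|$.

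Apply this to $U=\{s>\tau\}$ and integrate, using

$$(s(x)-s(x'))_+=\int_0^{\|s\|_\infty}\mathbf 1\{s(x)>\tau\ge s(x')\}\,d\tau.\qquad∎$$

### Proof of Theorem 1

The pivots are independent of $\hat q$. So for $d(x)=\mathbb E_{X'}\hat q(X',x)$, we have $\mathbb E|\hat f(X)-d(X)|\le1/\sqrt{n'}$. Combine Lemmas 1 and 2, and let $\varepsilon$ decrease to $M(m,\infty)$. For the last claim, take $m=\lceil n^{1/(1+a)}\rceil$. ∎

## Appendix B: Detailed Proof of Tightness

### Proof of Lemma 3

Two distinct graphs share fewer than $N$ points. If 32 graphs were listed in Step 3, they would cover at least $2u_0-\binom{32}2N>u_0$ distinct unlabeled instances, which is impossible. So at most 33 means are computed in total.

Each mean averages $K$ independent terms bounded by $4k^2$. In Step 2 this holds conditionally on the labeled instances, and in Step 3 conditionally on the unlabeled sample. By Hoeffding's inequality, we can choose $K$ so that each mean deviates from its expectation by $1/4$ or more with probability at most $1/300$.

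In the plain state all expectations are zero, so the error probability is at most $33/300$.

Now let the block be coded with graph $\Gamma$, and let $\rho$ be the marginal conditioned on the block. Call $x$ *heavy* if $\rho(x)>1/(1000u_0)$, and *light* otherwise. There are at most $10^6N$ heavy points. One of three cases holds.

*Case 1: $\rho(\Gamma)\le1/4$.* The mean in Step 1 has expectation $1-2\rho(\Gamma)\ge1/2$.

*Case 2: the heavy points have mass at least $1/8$.* For any distribution on at most $H$ points, $h$ independent draws are distinct with probability at most $\exp(-h(h-1)/(2H))$. For large $C_1$, each group receives at least $r_0/(20K)$ heavy draws with probability close to one. So $C_1$ can be chosen, independently of $N$, such that all $K$ groups contain a repeat with probability at least $0.99$. Each product in Step 2 then has conditional expectation $\nu(x)^2=1$.

*Case 3: the light points of $\Gamma$ have mass at least $1/8$.* Since $u_0\ge4000$, Hoeffding's inequality shows that at least $u_0/10$ unlabeled draws are light points of $\Gamma$, except with probability $e^{-5}$. The expected number of pairs of equal light draws is at most $u_0/2000$. This number therefore exceeds $u_0/32$ with probability at most $0.016$. Outside these two events, $\Gamma$ contains at least $u_0/10-u_0/32>u_0/16$ distinct draws. It is then listed, and its mean in Step 3 has expectation 1.

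In each case the test answers "coded" with probability at least $3/4$. ∎

### Proof of Theorem 2

**Upper bound.** We may assume $n\ge2$. We may also assume $u<\infty$, since the remaining case follows by letting $u$ grow. Keep $\lfloor n/2\rfloor$ labels and treat all other instances as unlabeled.

Suppose a block $B$ of level $\ell$ receives $r$ labeled and $v$ unlabeled instances. Run Algorithm 2 on $J=\min(\lfloor r/r_0\rfloor,\lfloor v/u_0\rfloor)$ disjoint batches and take a majority vote, breaking ties arbitrarily. By Lemma 3, the error probability is at most

$$e^{-J/8}\le\frac8{J+1}\le8\Big(\frac{r_0}{r+1}+\frac{u_0}{v+1}\Big).$$

A binomial variable $Z$ with positive mean satisfies $\mathbb E[1/(Z+1)]\le1/\mathbb EZ$. Hence

$$\gamma_\ell\,\mu(B)\,P(\text{error on }B)\le C\gamma_\ell\Big(\frac{\sqrt{N_\ell}}n+\frac{N_\ell}{n+u}\Big)=C\Big(\frac1n+\frac1{\gamma_\ell(n+u)}\Big).$$

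Output $\hat t=\pm\gamma_\ell$ on each block according to the vote, with $\hat t(x_0)=0$. Excess risk is invariant under increasing affine maps, so (2) and (5) give $\mathcal E(\hat t)\le C\,\mathbb E|\hat t-t|$. For any $L\ge1$, the levels above $L$ contribute at most $2\gamma_L$ to $\mathbb E|\hat t-t|$. Summing the geometric series over the other levels gives

$$M(n,u)\le C\Big(\gamma_L+\frac{\gamma_L^{1-p}}n+\frac{\gamma_L^{-p}}{n+u}\Big).$$

Choosing $\gamma_L$ of order $n^{-1/p}+(n+u)^{-1/(p+1)}$ proves the upper bound.

**Setup for the lower bounds.** Fix a level and drop its subscript. Give mass $1/2$ to $x_0$ and mass $1/(2D)$ to each block of this level. Make these blocks plain or coded by independent fair coins, and make all other blocks plain.

A ranking function $f$ yields a guess for the state of a block: draw a fresh $X$ from the block and use the sign of $f(X)-f(x_0)$, breaking ties at random. Keep in (1) only the pairs that involve $x_0$. By (5), if every such guess errs with probability at least $1/8$, then

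$$\mathbb E\,\mathcal E(f)\ge\lambda\gamma/32.\tag{7}$$

Let $P_\pm=\frac1k\mathbf 1\pm\kappa\gamma(e_3-e_2)$. Then $\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le\gamma^2/k$. By Pinsker's inequality,

$$\mathrm{TV}(P_+^{\,r},P_-^{\,r})<3/8\qquad\text{for }r\le N.\tag{8}$$

In both constructions below, the blocks are generated independently. Given the number $r$ of training instances in a block, the data outside it carry no information about its state.

**Lower bound without unlabeled data.** Take the first level with $DN\ge n$. On a plain block, use the uniform marginal. On a coded block, draw the polynomial uniformly at random, and use the equal mixture of the uniform distributions on $\Gamma$ and on its complement.

Since $\mathbb Er\le N/2$, we have $r<N$ with probability at least $1/2$. Condition on such an $r$, and consider the training instances in the block together with the fresh instance. In both states, their first coordinates are independent and uniform. They are distinct except with probability at most $N^2/(2|\mathbb F|)=1/8$.

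At $r+1\le N$ distinct arguments, the values of the random polynomial are independent and uniform. So in the coded state, the second coordinates are independent and uniform, and independent of which instances lie on $\Gamma$. Averaging over membership in $\Gamma$ cancels the term $\nu b$ in (4).

Consequently, given distinct first coordinates, the instances have the same distribution in both states. The labels are independent of them, with distribution $P_+^{\,r}$ or $P_-^{\,r}$. By (8), the two states are within total variation $1/2$, so any guess errs with conditional probability at least $1/4$. Now (7) gives

$$M(n,0)\ge c\gamma\ge c'n^{-1/(p+1)}.$$

**Lower bound with a known marginal.** Take the first level with $D\sqrt N\ge2n$. On each block, use the uniform marginal on $N$ fixed points with distinct first coordinates. In the coded state, let $\Gamma$ contain exactly a uniformly random subset of these points. This is possible by interpolation.

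With probability at least $1/2$, we have $r<\sqrt N/2$. For such $r$, the training instances are distinct except with probability at most $1/8$. When they are distinct, the labels again have distribution $P_\pm^{\,r}$. The fresh instance is independent of the state. As before, (7) gives

$$M(n,\infty)\ge c\gamma\ge c'n^{-1/p}.$$

Finally, $M(n,u)\ge\max\{M(n,\infty),M(n+u,0)\}$ and $1/(p+1)=a/(1+a)$. ∎

### Proof of Theorem 3

Use $\kappa$ and $b$ from Section 4.2, whose definitions also make sense for $k=3$. Let $\eta(x_1),\eta(x_2)$ be $\frac1k\mathbf 1\pm\kappa b$, and let $\eta(x_3),\eta(x_4)$ be $\frac1k\mathbf 1\pm\kappa(e_k-e_1)$.

Since $\eta$ is known, $\mu$ determines $s$, so $M(n,\infty)=0$. Computing $s$ from the empirical marginal and applying (2) gives $M(n,u)=O((n+u)^{-1/2})$.

For the lower bound, take $\mu_\pm=(\frac14,\frac14,\frac14\pm\delta,\frac14\mp\delta)$ with $\delta=c(n+u)^{-1/2}$. Then

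$$\pi_{k-1}=\tfrac1k\pm2\kappa\delta,\qquad1-\pi_1=\tfrac1k\mp2\kappa\delta,\qquad s(x_1)-s(x_2)=\frac{2\kappa(w_{k-1}-w_1)}{k-1}.$$

The function $1/(\pi(1-\pi))$ has negative derivative at $1/k<1/2$. So $s(x_1)-s(x_2)$ has order $\delta$, with opposite signs under $\mu_+$ and $\mu_-$.

The two sample distributions have divergence $O((n+u)\delta^2)$, so their total variation distance is at most $1/2$ for small $c$. Under one of them, $x_1$ and $x_2$ are misordered with probability at least $1/4$, counting ties as one half. By (1), this costs $\Omega(\delta)$. ∎

## Appendix C: Detailed Proof for Ordered Models

Write $g=g_\eta$. Under Assumption 2, the differences in $G_1,\dots,G_{k-1}$ between any two label distributions of the model all have the same sign. Hence

$$4(g(x)-g(x'))_+\le(s(x)-s(x'))_+\le C(g(x)-g(x'))_+.\tag{9}$$

Bounding divergence by $\chi^2$ and using Assumption 1, we also get

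$$\mathrm{KL}(\eta(x)\|\eta'(x))\le C(g_\eta(x)-g_{\eta'}(x))^2.\tag{10}$$

A *partial concept* takes values in $\{0,1,*\}$, where $*$ means undefined. A class of partial concepts shatters a set if it realizes every $0/1$ pattern on it. We use two published results.

**Fact 1** (Alon et al. 2021). A class of partial concepts with VC dimension at most $d$, where $d\ge1$, has a reconstruction map with the following property. Every realizable sample of at most $r$ examples, $r\ge2$, is classified correctly by the total classifier reconstructed from an ordered list of $O(d\log r)$ of its examples. (The classifier is a majority vote of $O(\log r)$ one-inclusion predictors, each trained on $O(d)$ examples.)

**Fact 2** (Xu and Raginsky 2017). If $\sigma$ is uniform on $\{\pm1\}^D$ and $\zeta$ is a random vector in $[-1,1]^D$, then $\mathbb E\langle\sigma,\zeta\rangle/D\le\sqrt{2I(\sigma;\zeta)/D}$, where $I$ denotes mutual information.

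### Proof of Lemma 4

Let $S$ and $\tau$ be as in the definition of $\dim(\delta)$, with $|S|\ge2$. Put $\tau_0=\tau+\delta/2$ and $\Delta_i=2^{i-2}\delta$. For some $L=O(\log(2/\delta))$, the intervals $[\Delta_i,2\Delta_i)$ with $1\le i\le L$ cover $[\delta/2,1]$.

For $i,j\le L$, each $\eta\in\mathcal H$ defines a partial concept. It equals 1 where $g_\eta-\tau_0\in[\Delta_i,2\Delta_i)$, equals 0 where $\tau_0-g_\eta\in[\Delta_j,2\Delta_j)$, and is undefined elsewhere. Call the resulting class $\mathcal H_{ij}$.

**Each class has small dimension.** Suppose $\mathcal H_{ij}$ shatters $D\ge2$ points, and put $\Delta=\Delta_i+\Delta_j\in[\delta,1]$. Let $\mu$ be uniform on these points. Draw $\sigma$ uniformly from $\{\pm1\}^D$, and take an $\eta_\sigma$ that realizes it.

By hypothesis, some learner that knows $\mu$ reaches expected excess risk $\Delta/8$ with $m\le C\Delta^{-p}$ labels. All the values of $g$ involved lie in an interval of length $2\Delta$. So by (10), the mutual information between $\sigma$ and the sample is at most $Cm\Delta^2$.

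Let $f$ be the output. Given $\sigma$ and $f$, put

$$\alpha=P(\sigma_X=1,\sigma_{X'}=-1),\qquad\iota=\mathbb E\big[\mathbf 1\{\sigma_X=1,\sigma_{X'}=-1\}\,l(f(X),f(X'))\big].$$

Then $\mathbb E\alpha=(D-1)/(4D)\ge1/8$. By (9), $\mathcal E(f)\ge4\Delta\iota$, so $\mathbb E\iota\le1/32$.

For $\zeta_x=\mathbb E_{X'}\operatorname{sgn}(f(x)-f(X'))$, we have $\langle\sigma,\zeta\rangle/D=2(\alpha-2\iota)$, whose expectation is at least $1/8$. Fact 2 gives $D\le Cm\Delta^2\le C'\delta^{2-p}$. The bound $D\le C'\delta^{2-p}$ is trivial when $D\le1$.

**Counting.** By Fact 1, there is a family of $\exp(O(\delta^{2-p}\log^2|S|))$ total functions on $S$ that contains an extension of every member of $\mathcal H_{ij}$ restricted to $S$.

Given $B\subseteq S$, take its witness $\eta$ and such extensions $h_{ij}$. If $x\in B$, then some row of the matrix $(h_{ij}(x))$ consists of ones. If $x\notin B$, then some column consists of zeros, so no row consists of ones. Thus the $L^2$ functions determine $B$. There are $2^{|S|}$ subsets, so

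$$|S|\le CL^2\delta^{2-p}\log^2|S|.$$

This implies $\log|S|=O(\log(2/\delta))$, and the lemma follows. ∎

### Proof of Lemma 5

Let $d=\dim(\delta)+1$. We may assume $d\log^2n\le cn$. Let $\mathcal T=\{0,\delta,\dots,1\}$ and $\bar Y=(Y-1)/(k-1)$, so that $\mathbb E[\bar Y\mid X]=g(X)$.

**A finite cover.** For $\tau\in\mathcal T$, consider the partial concepts equal to 1 on $\{g_\eta\ge\tau+\delta\}$ and to 0 on $\{g_\eta\le\tau\}$. They form a class of VC dimension at most $d$. Apply its reconstruction map to all lists of $O(d\log n)$ instances from the first half of the sample, with all binary labelings. Let $\mathcal C$ be the union of the results over $\tau$. Then $\log|\mathcal C|=O(d\log^2n)$.

Fix the true $\eta$. A classifier reconstructed from a fixed list of indices is independent of the other instances. By Fact 1 and a union bound over lists and over $\tau$, the following holds with probability at least $1-1/n$. For every $\tau\in\mathcal T$, some $h_\tau\in\mathcal C$ contradicts the true partial concept on mass at most $e=Cd\log^2n/n$. On this event,

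$$\mathbb E(g-\tau)_+\le\mathbb E[(g-\tau)h_\tau]+\delta+e.\tag{11}$$

**Calibration.** Let $\Phi$ consist of the functions $\phi(x,v)=\pm h(x)$ for $h\in\mathcal C$ and $\phi(x,v)=\pm\mathbf 1\{v\ge\tau\}$ for $\tau\in\mathcal T$. Run exponential weights over $\Phi$ on the second half of the sample. In round $i$, let $\bar\phi$ be the current weighted average, and define a random prediction $F_i(x)\in\mathcal T$ as follows.

- If $\bar\phi(x,0)\le0$, predict 0.
- Otherwise, if $\bar\phi(x,1)\ge0$, predict 1.
- Otherwise, randomize between two adjacent grid points so that $\mathbb E\,\bar\phi(x,F_i(x))=0$.

In every case, $\mathbb E[(y-F_i(x))\bar\phi(x,F_i(x))]\le\delta$ for all $y\in[0,1]$. Give $\phi$ the gain $(\bar Y_i-F_i(X_i))\phi(X_i,F_i(X_i))$, averaged over the random prediction.

Let $F$ be the prediction at a fresh $X$ from a uniformly chosen round. Given the data, put

$$\beta=\max_{\phi\in\Phi}\mathbb E[(g(X)-F)\,\phi(X,F)].$$

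The regret bound of exponential weights and the Azuma–Hoeffding inequality give $\mathbb E\beta\le\delta+C\sqrt{\log|\Phi|/n}$.

**From calibration to ranking.** Let $(g',F')$ be an independent copy of $(g(X),F)$, and put $\xi=\beta+e+3\delta$. By (11) and the definition of $\beta$, after rounding $\tau$ to the grid,

$$\mathbb E(g-\tau)_+\le\mathbb E(F-\tau)_++\xi\qquad\text{for all }\tau\in[0,1].$$

Apply this twice, using $|\mathbb E(F-g)|\le\beta$:

$$\mathbb E(g-g')_+\le\mathbb E(F-g')_++\xi\le\mathbb E(g'-F)_++\xi+\beta\le\mathbb E(F'-F)_++2\xi+\beta.$$

The function $\psi(v)=\mathbb E\operatorname{sgn}(v-F')$ is nondecreasing with values in $[-1,1]$. On $\mathcal T$, it is therefore a combination of the functions $\mathbf 1\{v\ge\tau\}$ whose coefficients have total absolute value at most 3. Hence

$$\mathbb E[(g-g')\operatorname{sgn}(F-F')]=2\,\mathbb E[g\,\psi(F)]\ge2\,\mathbb E[F\psi(F)]-6\beta=\mathbb E|F-F'|-6\beta.$$

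Combining the last two displays gives

$$\mathbb E[(g-g')_+\,l(F,F')]=\tfrac14\Big(\mathbb E|g-g'|-\mathbb E[(g-g')\operatorname{sgn}(F-F')]\Big)\le\xi+2\beta.$$

Finally, draw the round and the prediction once, independently for each $x\in\mathcal X$, to obtain a ranking function $f$. Pairs with $X=X'$ contribute zero, so the left side is unchanged in expectation. By (1) and (9),

$$\mathbb E\,\mathcal E(f)\le C(\mathbb E\beta+e+\delta+1/n),$$

which is the stated bound. ∎
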